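# Convergence Acceleration via Orthogonal Polynomials: Exact Limit of Gradient-Based Deep Unfolding for Rotationally Invariant Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Takabe and Wadayama used Chebyshev polynomials to interpret the step sizes learned by deep-unfolded gradient descent, and then used the same steps to accelerate nonlinear iterations. This leaves open how much acceleration a trained nonlinear network can achieve. We answer this question for linear measurements with Gaussian noise of positive variance, at fixed depth and as the dimension $n$ grows. The signal is i.i.d. and sub-Gaussian with a Lipschitz posterior mean. The Gram matrix has Haar eigenvectors and a bounded spectrum whose limit has infinite support.

In the first half, we construct a $T$-layer network that evaluates at most $T$ gradients per layer. Its mean squared error is given by an explicit continued fraction. We prove that no network accessing the data through $T$ rounds of boundedly many gradients does better, even with arbitrary measurable layers and $o(n^2)$ bits trained on the matrix.

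In the second half, we show that the formula contains optimal step sizes, Bayes approximate message passing (AMP), and the fixed point of orthogonal AMP as special or limiting cases. As the noise vanishes it becomes a renewal equation. Under an explicit recovery condition, this equation gives the exact optimal convergence rate for sparse signals.

## I. Introduction

Deep unfolding turns the iterations of an algorithm into layers and tunes their parameters on examples [1], [2]. The trained algorithm often needs far fewer iterations than the original one.

Takabe and Wadayama [3] studied this effect in deep-unfolded gradient descent (DUGD). They found that the learned step sizes resemble *Chebyshev steps*, the reciprocals of Chebyshev nodes. They then used these steps as relaxation factors in nonlinear iterations such as the iterative shrinkage-thresholding algorithm (ISTA). The resulting method, Chebyshev-periodical successive over-relaxation (Chebyshev-PSOR), comes with a local analysis based on linearization.

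Two resources are at work in these experiments. Step sizes exploit the spectrum of the matrix, and shrinkage exploits the distribution of the signal. It is natural to ask *how the two should be combined, and what is the smallest error that training can reach with $T$ layers*.

The answer is known in two extreme situations. For linear methods and a general spectrum, it is given by orthogonal polynomials [4]. For Lipschitz nonlinear methods and a matrix with i.i.d. entries, it is given by Bayes-AMP [5], [6]. Neither result covers a nonlinear method on a general spectrum. Neither allows the layers to be trained on the realized matrix, as they are in [3].

The first part of this study answers the question for rotationally invariant matrices, under the assumptions of Section II-A. Its contributions are

1. an explicit network, with at most $T$ gradients per layer, whose asymptotic error is described by the continued fraction (4), and
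2. a matching lower bound at every fixed depth, for all gradient-based networks of bounded width with $o(n^2)$ trained bits.

The second part interprets the formula. Its low-noise form is especially simple. Let $q_i$ be the orthonormal polynomials of the limiting spectrum, and let $\mathrm{mmse}(s)$ be the error of optimal scalar denoising at signal-to-noise ratio (SNR) $s$. The optimal error at depth $t$ is $\mathrm{mmse}(s_t)$, where $s_0=0$ and

$$
s_t=\sum_{i=1}^{t}q_i(0)^2\left(\frac{1}{\mathrm{mmse}(s_{t-i})}-s_{t-i}\right). \tag{1}
$$

Thus each denoising step starts its own Chebyshev-type acceleration, and the resulting SNRs add.

Section II gives the setting and reviews earlier work. Section III presents the network and its optimality. Section IV draws the consequences, and Section V concludes. Proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation and measurement model

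The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $P_{\mathcal V}^\perp=I-P_{\mathcal V}$.

A signal $x\in\mathbb R^n$ is observed as $y\sim\mathcal N(Hx,\sigma^2I_m)$. Put $A=H^{\mathsf T}H$ and $b=H^{\mathsf T}y$. The gradient of $\frac12\|y-Hz\|_2^2$ at $z$ is $Az-b$, and we may write

$$
b=Ax+\sigma A^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_n),
$$

with $A,x,\xi$ independent. We assume the following throughout.

**(A1)** $A=O\Lambda O^{\mathsf T}$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal with entries in a fixed interval $[0,\bar\lambda]$. The empirical distribution of these entries converges weakly to a measure $\mu$ with infinite support.

**(A2)** The entries of $x$ are i.i.d. from a sub-Gaussian law $\pi$ with mean zero and variance one. Define the scalar posterior

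$$
\pi_s(dx\mid r)\propto e^{srx-sx^2/2}\,\pi(dx).
$$

For each $s>0$, its mean $\eta_s(r)$ is Lipschitz in $r$.

**(A3)** The noise level $\sigma>0$ is fixed.

Assumption (A2) holds for Gaussian, bounded and Bernoulli–Gaussian signals. For $x\sim\pi$ and an independent $g\sim\mathcal N(0,1)$, let

$$
\mathrm{mmse}(s)=\mathsf E\big(x-\eta_s(x+g/\sqrt s)\big)^2,\qquad \mathrm{mmse}(0)=1 .
$$

This function is positive, continuous and nonincreasing.

### B. Deep-unfolded networks

A *network of depth $T$ and width $w$ with $S$ trained bits* works as follows.

1. Training produces $\theta\in\{0,1\}^S$ from $A$ and independent randomness, which may be used to generate training samples.
2. In each of $T$ layers, the network chooses $w$ points $z$ as functions of $\theta$ and all answers from earlier layers. It receives the gradients $Az-b$.
3. It outputs an estimate $\hat x$ as a function of $\theta$ and all answers.

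The functions are only required to be measurable, and they may depend on $n,\Lambda,\pi,\sigma$. The mean squared error (MSE) is $\mathsf E\|\hat x-x\|_2^2/n$.

This class contains DUGD, momentum methods, ISTA, Chebyshev-PSOR ISTA and AMP. It allows learned coordinate-wise step sizes and non-separable neural denoisers. A dense matrix computed from $H$, such as the learned weights in [1] or the pseudo-inverse in [2], counts toward $S$.

### C. Brief review of accelerated first-order methods

*1) Polynomial acceleration:* Gradient descent with steps $\gamma_t$ multiplies the noiseless error by $\prod_t(I-\gamma_tA)$. For condition number $\kappa$, Chebyshev steps approach the rate $R_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [3]. When the spectral distribution is known, orthogonal polynomials give the best linear method on average [4].

*2) Message passing:* The dynamics of AMP on Gaussian matrices were established in [7]. Karan et al. [8] proved that an unfolded network can learn Bayes-AMP. For rotationally invariant matrices, orthogonal AMP (OAMP) [9] and vector AMP (VAMP) [10] solve a linear system in every iteration. Convolutional AMP [11] and memory AMP [12] replace this solve with matrix–vector products and memory.

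Our network has the general form of memory AMP. Its extrinsic denoiser comes from [9], [10], and its nested error covariances also occur in long-memory OAMP [13]. The new elements are its filters, the formula for its error, and its optimality at each depth.

*3) Lower bounds:* The closest results are those of Celentano, Montanari and Wu [5] and Montanari and Wu [6] for i.i.d. matrices. Dudeja, Liu and Ma [14] proved optimality of OAMP in a spiked model with rotationally invariant noise. There, one iteration may apply a general function of the matrix, so the cost of polynomial acceleration is not counted. Matrix–vector lower bounds for linear algebra, without a signal prior, appear in [15], [16].

## III. Orthogonal-Polynomial Network

### A. Continued fraction

Let $q_i$ and $\tilde q_i$ be the orthonormal polynomials of $d\mu$ and $\lambda\,d\mu$, with positive leading coefficients. The polynomial $\lambda\tilde q_i$ has degree $i+1$ and is $\mu$-orthogonal to all polynomials of degree below $i$. Hence

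$$
\lambda\tilde q_i(\lambda)=\alpha_iq_i(\lambda)+\beta_{i+1}q_{i+1}(\lambda). \tag{2}
$$

Both $\alpha_i$ and $\beta_{i+1}$ are ratios of leading coefficients, so they are positive. They are the Golub–Kahan bidiagonalization coefficients of $\mu$.

Starting from $s_0=0$, define

$$
e_t=\mathrm{mmse}(s_t),\qquad v_t=v(s_t),\qquad v(s):=\Big(\frac1{\mathrm{mmse}(s)}-s\Big)^{-1}. \tag{3}
$$

For $t\ge1$, let $s_t=s_{t,0}$, where

$$
s_{t,t}=0,\qquad
s_{t,i-1}=\cfrac{\alpha_{i-1}^2}{\sigma^2+\cfrac{\beta_i^2}{v_{t-i}^{-1}+s_{t,i}}}\quad(i=t,\dots,1). \tag{4}
$$

Level $i$ of this continued fraction pairs the $i$th spectral coefficients with the denoiser used $i$ layers earlier.

The recursion solves a filter design problem. For polynomials $Q,Q'$ of degree at most $t-1$, write $\lambda Q=\sum_{i=0}^tc_i(Q)q_i$ and put

$$
\mathcal B_t(Q,Q')=\sum_{i=1}^tv_{t-i}\,c_i(Q)c_i(Q')+\sigma^2\int\lambda QQ'\,d\mu .
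$$

**Lemma 1.** *The following statements hold for every $\sigma\ge0$ and $t\ge1$.*

*(a) We have $s_t>s_{t-1}$ and $0<v_t\le v_{t-1}\le1$.*

*(b) The minimum of $\mathcal B_t(Q,Q)$ subject to $c_0(Q)=1$ is $1/s_t$. It is attained by $Q_t=\sum_{i<t}a_i\tilde q_i$, where*

$$
a_0=\frac1{\alpha_0},\qquad a_i=-\frac{\beta_i}{\alpha_i}\,\frac{v_{t-i}s_{t,i}}{1+v_{t-i}s_{t,i}}\,a_{i-1}.
$$

*Moreover, $\mathcal B_t(Q_t,Q)=c_0(Q)/s_t$ whenever $\deg Q\le t-1$.*

The proof is in Appendix A.

### B. Construction

Write $c_{t,i}=c_i(Q_t)$. The *orthogonal-polynomial network* (OP network) starts from $u_0=0$ and computes

$$
\begin{aligned}
r_t&=Q_t(A)b-\sum_{i=1}^tc_{t,i}\,q_i(A)u_{t-i},\\
\hat x_t&=\eta_{s_t}(r_t),\qquad u_t=v_t\big(\hat x_t/e_t-s_tr_t\big).
\end{aligned} \tag{5}
$$

The denoiser acts entrywise. The first layer obtains $b$ from the gradient at zero. Layer $t\ge2$ extends each of the Krylov sequences started at $b,u_1,\dots,u_{t-1}$ by one product with $A$. Thus $\hat x_T$ is computed with depth $T$ and width $T$, without training.

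The design can be read from the identity

$$
r_t-x=\sum_{i=1}^tc_{t,i}\,q_i(A)(x-u_{t-i})+\sigma Q_t(A)A^{1/2}\xi . \tag{6}
$$

Cancelling interference of degree $i$ takes $i$ layers. The network therefore cancels it with $u_{t-i}$, the latest estimate for which enough layers remain.

### C. Convergence analysis

**Theorem 1.** *Assume (A1)–(A3) and fix $T\ge1$. As $n\to\infty$, the OP network satisfies $\|\hat x_T-x\|_2^2/n\to e_T$, in probability and in mean.*

Our main result is that training cannot improve this value.

**Theorem 2.** *Assume (A1)–(A3) and fix $T,w\ge1$. Every sequence of networks of depth $T$ and width $w$ with $S=o(n^2)$ trained bits satisfies*

$$
\liminf_{n\to\infty}\frac1n\mathsf E\|\hat x-x\|_2^2\ \ge\ e_T .
$$

*In particular, $e_T$ is the optimal asymptotic MSE for every fixed $w\ge T$.*

Both theorems are proved in Appendix C. We run the OP network alongside an arbitrary competitor and pool their answers. Up to subexponential factors, the posterior given all these answers is dominated by the product posterior given $r_t$ alone. The competitor therefore learns nothing further of use about the signal.

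The condition $S=o(n^2)$ cannot be weakened to $S=O(n^2)$. That many bits can describe $(A+\sigma^2I)^{-1}$ to any fixed accuracy in operator norm. For a Gaussian signal, one layer then comes arbitrarily close to the Bayes error, which is at most $e_{T+1}<e_T$.

## IV. Extension of the Theory of Chebyshev Steps

### A. Low-noise limit

For fixed $t$, the quantities in (3) and (4) are continuous as $\sigma\downarrow0$. We mark their limits with a superscript $0$. Evaluating (2) at zero gives $q_i(0)^2=\prod_{l=1}^i\alpha_{l-1}^2/\beta_l^2$. At $\sigma=0$, recursion (4) is linear and unrolls to

$$
s_t^0=\sum_{i=1}^t\frac{q_i(0)^2}{v^0_{t-i}}, \tag{7}
$$

which is the renewal equation (1). Statements about $e_T^0$ refer to taking $n\to\infty$ first and $\sigma\downarrow0$ second.

### B. Deep-unfolded gradient descent

In this limit, DUGD started at zero has MSE $\int\prod_t(1-\gamma_t\lambda)^2d\mu$. Its classical minimum (see [4]) is

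$$
L_T=\min_{\deg P\le T,\ P(0)=1}\int P^2d\mu=\Big(\sum_{i=0}^Tq_i(0)^2\Big)^{-1}. \tag{8}
$$

The minimizer is $\tilde q_T/\tilde q_T(0)$. The best steps are therefore the reciprocals of the $T$ positive zeros of $\tilde q_T$.

**Theorem 3.** *For $T\ge1$, we have $e_T^0=L_T$ if $\pi$ is Gaussian, and $e_T^0<L_T$ otherwise.*

For a Gaussian signal and vanishing noise, $T$ scalar step sizes thus achieve everything that a nonlinear network with $o(n^2)$ trained bits can achieve. For every other signal law in (A2), they do not.

### C. Gaussian measurement matrices

Suppose that $H$ has i.i.d. $\mathcal N(0,1/n)$ entries and $m/n\to\delta\in(0,\infty)$, as in the DUGD experiments of [3]. Our theorems apply after conditioning on the eigenvalues of $A$.

The measure $\lambda\,d\mu$ is $\delta$ times the semicircle law with center $1+\delta$ and radius $2\sqrt\delta$. Its three-term recurrence and (2) give

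$$
\alpha_0^2=\delta,\qquad \alpha_i^2+\beta_{i+1}^2=1+\delta,\qquad \alpha_{i+1}\beta_{i+1}=\sqrt\delta .
$$

Hence $\alpha_i^2=\delta$ and $\beta_i^2=1$. It follows that $s_{t,1}=s_{t-1}$, and (4) collapses to

$$
s_t=\frac{\delta}{\sigma^2+\mathrm{mmse}(s_{t-1})}.
$$

This is the state evolution of Bayes-AMP [7], which needs only one gradient per layer. It has no memory because the coefficients in (2) are constant. In this case the best steps in (8) are Chebyshev steps of the second kind:

$$
\gamma_t=\Big[1+\delta+2\sqrt\delta\cos\frac{(t+1)\pi}{T+1}\Big]^{-1},\qquad 0\le t<T .
$$

### D. Large depth

Define $\Psi$ by

$$
\frac1{\Psi(v)}=\Big(\int\frac{\lambda}{v\lambda+\sigma^2}\,d\mu\Big)^{-1}-v .
$$

The map $s\mapsto\Psi(v(s))$ is the state evolution of Bayes OAMP/VAMP [9], [10].

**Theorem 4.** *For $\sigma>0$, the sequence $s_t$ increases to the smallest solution $s_\infty$ of $s=\Psi(v(s))$.*

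Consequently, no network covered by Theorem 2 has asymptotic MSE below $\mathrm{mmse}(s_\infty)$, however large its fixed depth. This holds even when the equation has another solution with smaller error.

### E. Sparse signal recovery

A Bernoulli–Gaussian signal with a fraction $p$ of nonzero entries satisfies $s\,\mathrm{mmse}(s)\to p$ as $s\to\infty$ [17]. The next theorem gives the counterpart of the Chebyshev rate for such signals.

**Theorem 5.** *Suppose that $s\,\mathrm{mmse}(s)\to p\in(0,1)$, and that $s\,\mathrm{mmse}(s)<1-\mu(\{0\})$ for every $s>0$. Then*

$$
\lim_{T\to\infty}(e_T^0)^{1/T}=\zeta:=\sup\Big\{z\ge0:\ \sum_{i\ge0}q_i(0)^2z^i\le\frac1{1-p}\Big\}.
$$

*If $\mu$ is supported in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$, the second hypothesis is automatic, and $\zeta<R_*^2$ for $\kappa=\lambda_{\max}/\lambda_{\min}$.*

For Gaussian matrices, $q_i(0)^2=\delta^i$ and $\zeta=p/\delta$. When $p<\delta$, this is the squared rate of Chebyshev steps applied to the columns on the true support. Theorems 3–5 are proved in Appendix D.

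## V. Conclusion

Under (A1)–(A3), we determined the smallest asymptotic error of gradient-based networks with fixed depth $T$, fixed width at least $T$, and $o(n^2)$ trained bits. One continued fraction combines the orthogonal polynomials of the spectrum with the denoising curve of the signal. An explicit network attains it without training.

The lower bound also holds at width one. It is attained there for Gaussian signals, where $u_t=0$, and for Gaussian matrices. The exact optimum at width one in other cases remains open. We have not treated depths growing with $n$, or networks that process $y$ outside the gradient.

# Supplemental Material

## Appendix A. Proof of Lemma 1

(a) An observation at SNR $s'>s$ is equivalent to two observations with independent noises at SNRs $s$ and $s'-s$. Correcting the posterior mean from the first one linearly with the second gives

$$
\mathrm{mmse}(s')\le\big(\mathrm{mmse}(s)^{-1}+s'-s\big)^{-1}.
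$$

Thus $v(s)$ is positive and nonincreasing, with $v(0)=1$.

Clearly $s_1>0$. Suppose that $s_0<\dots<s_t$. We have $s_{t+1,t}>0=s_{t,t}$ and $v_{t+1-i}\le v_{t-i}$. The right side of (4) increases strictly with $v_{t-i}^{-1}+s_{t,i}$. Backward induction on $i$ gives $s_{t+1,i}>s_{t,i}$, and hence $s_{t+1}>s_t$.

(b) Let $Q=\sum_{i<t}a_i\tilde q_i$ and $a_t=0$. By (2),

$$
c_0=\alpha_0a_0,\qquad c_i=\alpha_ia_i+\beta_ia_{i-1},\qquad \int\lambda Q^2d\mu=\sum_i a_i^2 .
$$

For fixed $a_i$, the minimum of $\sigma^2\sum_{l\ge i}a_l^2+\sum_{l>i}v_{t-l}c_l^2$ is $\alpha_i^2a_i^2/s_{t,i}$. This is immediate for $i=t-1$. It passes from $i$ to $i-1$ by (4) and the identity

$$
\min_z\Big\{v(z+h)^2+\frac{z^2}s\Big\}=\frac{h^2}{v^{-1}+s},
$$

whose minimizer is $z=-hvs/(1+vs)$. Taking $i=0$ gives the minimum and the coefficients. The last assertion is the first-order condition in the direction $Q-c_0(Q)Q_t$. ∎

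## Appendix B. Concentration and Rotational Symmetry

Let $k=k_n$ satisfy $1\le k=o(n)$. A *block* is a random $n\times k$ matrix. Its span is its column span, and we put $\langle Z,Z'\rangle=Z^{\mathsf T}Z'/n$. A *Gaussian block* has i.i.d. $\mathcal N(0,1)$ entries. A *frame* is a fixed number of blocks with $\langle Z_a,Z_b\rangle=\delta_{ab}I_k$. In relations between $k\times k$ matrices, a scalar $c$ stands for $cI_k$.

For matrices with $n$ rows, put $|Z|=\|Z\|_F/\sqrt{nk}$. For their Gram matrices, put $|M|=\|M\|_*/k$. Then $|\langle Z,Z'\rangle|\le|Z|\,|Z'|$.

A sequence of events is *rare* if its probability is at most $e^{-cnk}$ for some $c>0$ and all large $n$. We write $Z\approx Z'$ if $\{|Z-Z'|>\varepsilon\}$ is rare for every $\varepsilon>0$, and likewise for Gram matrices and scalars. A block is *bounded* if $\{|Z|>C\}$ is rare for some $C$. The relation $\approx$ is preserved by fixed linear combinations and by inner products with bounded blocks.

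We use two published inequalities.

- **Hanson–Wright [18].** If $z$ has independent centered entries with a common sub-Gaussian bound, then
$$\mathsf P(|z^{\mathsf T}Mz-\mathsf Ez^{\mathsf T}Mz|>h)\le2\exp\big[-c\min(h^2/\|M\|_F^2,\ h/\|M\|)\big].$$
- **Powers–Størmer [19].** For positive semidefinite $M,M'$, we have $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_*$.

The second inequality and the polar decomposition give the following fact. If $\langle Z_a,Z_b\rangle\approx c\delta_{ab}$, then there is a frame $(Z_a^\circ)$ whose span contains all $Z_a$ and which satisfies

$$
Z_a\approx\sqrt c\,Z_a^\circ . \tag{9}
$$

If the $Z_a$ lie in a subspace of dimension $n-O(k)$, the frame can be chosen in that subspace.

**Lemma 2.** *Suppose that, given a $\sigma$-field $\mathcal G$, the $n\times O(k)$ matrix $Z$ has independent centered entries with a fixed sub-Gaussian bound. If $M$ is $\mathcal G$-measurable and $\|M\|\le C$, then*

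$$
Z^{\mathsf T}MZ/n\approx\mathsf E[Z^{\mathsf T}MZ/n\mid\mathcal G].
$$

*In particular, $P_{\mathcal V}Z\approx0$ for every $\mathcal G$-measurable subspace $\mathcal V$ of dimension $O(k)$.*

*Proof.* The nuclear norm of a matrix is at most twice its largest trace pairing with a $\frac12$-net of the operator-norm unit ball. Here the net has $e^{O(k^2)}=e^{o(nk)}$ elements. Each pairing with $Z^{\mathsf T}MZ$ is a quadratic form in $O(nk)$ variables with operator norm at most $C$. Apply Hanson–Wright with $h=\varepsilon nk$ and take a union bound.

For $M=P_{\mathcal V}$, the conditional expectation is positive semidefinite with trace $O(k^2/n)=o(k)$. ∎

A fixed finite family of blocks is *regular* if $\langle Z_a,Z_b\rangle\approx\Gamma_{ab}$ for a fixed positive definite matrix $\Gamma$.

**Lemma 3.** *Let $\mathcal V$ be the span of a regular family $(Z_a)$. If $\langle Y,Y\rangle\approx c$ and $\langle Z_a,Y\rangle\approx0$ for all $a$, then $P_{\mathcal V}Y\approx0$.*

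*Proof.* After a fixed change of basis, $\Gamma=I$. Apply (9) to the family and to $Y$. The matrix $M=(Z^\circ)^{\mathsf T}(\sqrt c\,Y^\circ)/n$ satisfies $M\approx0$ and $\|M\|\le\sqrt c$. Therefore

$$
|P_{\mathcal V}\sqrt c\,Y^\circ|^2\le\|M\|_F^2/k\le\sqrt c\,|M|\approx0 .\qquad∎
$$

Let $\Xi$ be a Gaussian block independent of $A$, and let $\mathcal S$ be a $\mathcal G$-measurable subspace of dimension $O(k)$. Call $(\mathcal G,\mathcal S)$ *symmetric* if the conditional law of $(A,\Xi)$ is invariant under

$$
(A,\Xi)\mapsto(\Omega A\Omega^{\mathsf T},\Omega\Xi)
$$

for every orthogonal $\Omega$ fixing $\mathcal S$ pointwise. Given $\mathcal G$, a function $Z$ of $(A,\Xi)$ is *equivariant* if this map sends it to $\Omega Z$. Examples are $\varphi(A)\Xi$ and $\varphi(A)V$, where $V$ is $\mathcal G$-measurable and lies in $\mathcal S$.

Symmetry is preserved when $\mathcal G$-measurable vectors are added to $\mathcal S$. It is also preserved when an equivariant $Z$ is observed, that is, for $(\mathcal G\vee\sigma(Z),\,\mathcal S+\operatorname{span}Z)$. Indeed, averaging over the compact group gives an equivariant version of the conditional law given $Z$. This version is invariant under the stabilizer of $Z$. Conditioning arguments of this kind also underlie [10] and [15].

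Write $\mu(\varphi)=\int\varphi\,d\mu$ for continuous $\varphi$.

**Lemma 4.** *Let $(\mathcal G,\mathcal S)$ be symmetric.*

*(a) Suppose that $Z$ is an equivariant block, $P_{\mathcal S}Z\approx0$ and $\langle Z,Z\rangle\approx c$. Then $Z\approx\sqrt c\,G$ for a Gaussian block $G$ independent of $\mathcal G$. This block is a function of $\mathcal G$, $Z$ and fresh independent randomness.*

*(b) Suppose that $V_a$ are finitely many $\mathcal G$-measurable blocks, $P_{\mathcal S}V_a\approx0$ and $\langle V_a,V_b\rangle\approx c\delta_{ab}$. Then*

$$
\langle V_a,\varphi(A)V_b\rangle\approx c\delta_{ab}\mu(\varphi),\qquad \langle V_a,\varphi(A)Z\rangle\approx0,
$$

*where $Z$ is either $\Xi$ or a bounded $\mathcal G$-measurable block in $\mathcal S$.*

*Proof.* Let $Z^\circ$ be a conditionally uniform frame in $\mathcal S^\perp$, and let $G'$ be a fresh Gaussian matrix of the same size. By the polar decomposition of a Gaussian matrix,

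$$
G=Z^\circ\big(G'^{\mathsf T}P_{\mathcal S}^\perp G'/n\big)^{1/2}+P_{\mathcal S}G'
$$

is conditionally standard Gaussian. Lemma 2 and Powers–Størmer give $G\approx Z^\circ$.

For (a), take $Z^\circ$ to be the polar frame of $P_{\mathcal S}^\perp Z$, completed uniformly at random if the rank is deficient. It is conditionally uniform by symmetry, and (9) applies.

For (b), use (9) to replace $(V_a)$ by $\sqrt c$ times a $\mathcal G$-measurable frame in $\mathcal S^\perp$. By symmetry, rotating this frame by an independent Haar rotation of $\mathcal S^\perp$ does not change the law of the displayed inner products. The rotated frame is $\approx$ a Gaussian matrix independent of $(\mathcal G,A,\Xi)$. Apply Lemma 2, first with $M=\varphi(A)$ and then with $\mathcal V=\operatorname{span}\varphi(A)Z$. ∎

Finally, we record a consequence of (A2). The variance of $\pi_s(\cdot\mid r)$ equals $\eta_s'(r)/s$, so it is bounded in $r$. Exponential tilting of this posterior only changes $r$. Its cumulant generating function therefore has a uniformly bounded second derivative, and the centered posteriors are uniformly sub-Gaussian. The posterior variance is also Lipschitz in $r$, because its derivative is $s$ times the third central moment.

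## Appendix C. Proofs of Theorems 1 and 2

We run the network on $k$ independent signals that share the same matrix. Exponential estimates for a fixed $\theta$ will then survive a union bound over all $\theta$. This way of removing preprocessing is borrowed from cryptography; see [20].

### 1) Pooling the answers

Fix any deterministic sequence $\theta=\theta_n$. Let $X$, $\Xi$ and $B=AX+\sigma A^{1/2}\Xi$ be the blocks of signals, noises and data. Apply (5) columnwise to obtain $R_t,\hat X_t,U_t$, with $R_0=\hat X_0=U_0=0$. Define

$$
E_t=X-\hat X_t,\qquad F_t=X-U_t,\qquad W_t=R_t-X,\qquad D_t=U_t-U_{t-1}.
$$

These blocks are bounded, since the denoisers are Lipschitz. Equations (3) and (5) give

$$
E_t/e_t=F_t/v_t-s_tW_t . \tag{10}
$$

We now define a transcript that contains the answers of both networks. Let $\mathcal F_0$ be trivial and $\mathcal L_0=\{0\}$. At stage $t=0,\dots,T$, proceed as follows.

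- If $t\ge1$ and $v_t<v_{t-1}$, call $D_t$ a *seed* and put $\mathcal L_t^+=\mathcal L_t+\operatorname{span}D_t$. Otherwise put $\mathcal L_t^+=\mathcal L_t$.
- Choose an $\mathcal F_t$-measurable frame $J_t$ of $w+1$ blocks orthogonal to $\mathcal L_t^+$. Require that $\mathcal K_t=\mathcal L_t^++\operatorname{span}J_t$ contain $U_t$ and the competitor's queries in layer $t+1$, if any. The blocks of $J_t$ are also seeds of stage $t$.
- Obtain $\mathcal F_{t+1}$ by revealing $B$ and the restriction of $A$ to $\mathcal K_t$. Put $\mathcal L_{t+1}=\mathcal K_t+A\mathcal K_t+\operatorname{span}B$.

The transcript is a function of $(A,B)$ alone. The first $t$ layers of both networks are $\mathcal F_t$-measurable. Moreover, $R_t$ lies in $\mathcal L_t$ and $\hat X_t$ lies in $\mathcal K_t$. By induction, $\mathcal L_t$ is spanned by

$$
\tilde q_i(A)B\quad(i<t),\qquad q_i(A)Z\quad(Z\text{ a seed of stage }j<t,\ \ 0\le i\le t-j). \tag{11}
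$$

Let $\mathcal G_t$ be generated by $X$, $\mathcal F_t$ and the fresh randomness used below in constructing $G_1,\dots,G_t$. The rules in Appendix B show that $(\mathcal G_t,\mathcal L_t+\operatorname{span}X)$ is symmetric.

### 2) Induction hypothesis

Let $\mathcal Z_t$ be the list consisting of $\Xi$, of $F_0=X,F_1,\dots,F_t$, and of the blocks of $J_0,\dots,J_t$. Define a form $\nu$ on this list as follows. Put $\nu(F_i,F_j)=v_{\max(i,j)}$. Give $\Xi$ and each block of each $J_j$ unit norm, and make each of them orthogonal to all other members.

Let $\Pi_t$ be the product of the laws $\pi_{s_t}(\cdot\mid r)$ over the entries $r$ of $R_t$. Let $\mathsf P_t^*$ be the law obtained by keeping the transcript $\mathcal F_t$ and redrawing $X$ from $\Pi_t$.

We prove the following statements for $0\le t\le T$.

**(a$_t$)** For $Z,Z'\in\mathcal Z_t$ and continuous $\varphi$, we have $\langle Z,\varphi(A)Z'\rangle\approx\nu(Z,Z')\mu(\varphi)$.

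**(b$_t$)** We have $\langle E_t,E_t\rangle\approx\langle E_t,X\rangle\approx e_t$ and

$$
s_tW_t\approx\sum_{j=1}^t\sqrt{s_j-s_{j-1}}\,G_j .
$$

Here $G_j$ is a $\mathcal G_j$-measurable Gaussian block independent of $\mathcal G_{j-1}$.

**(c$_t$)** Events determined by $(\mathcal F_t,X)$ that are rare under $\mathsf P_t^*$ are rare under the true law.

Two consequences will be used repeatedly. First, Lemma 2 under $\mathsf P_t^*$ and (c$_t$) give

$$
P_{\mathcal V}E_t\approx0\quad\text{for every }\mathcal F_t\text{-measurable }\mathcal V\text{ of dimension }O(k). \tag{12}
$$

Second, suppose that the formula in (a) is known for $\Xi,F_0,\dots,F_l$ and some collection of seeds of stages at most $l$. Then

$$
X,\quad \tilde q_i(A)B,\quad q_i(A)Z\qquad(0\le i\le T,\ Z\text{ in the collection})\quad\text{form a regular family.} \tag{13}
$$

To see this, note that $\Xi,F_l,D_1,\dots,D_l$ and the $J$ blocks are $\nu$-orthogonal. Also $X=F_l+\sum_{j\le l}D_j$ and $\nu(D_j,D_j)=v_{j-1}-v_j$. Suppose that $Q(A)B+cX+\sum_ZQ_Z(A)Z$ has zero limiting norm. Its $\Xi$ component gives $\sigma^2\int\lambda Q^2d\mu=0$, so $Q=0$ because $\mu$ has infinite support. Its $F_l$ component then gives $c=0$. Every seed has positive $\nu$-norm, so each $Q_Z=0$. This proves (13).

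At $t=0$, statement (c$_0$) is trivial. Lemma 2 gives (b$_0$), the relation $P_{\mathcal K_0}X\approx0$, and the formula in (a$_0$) for $(\Xi,\Xi)$. The rest of (a$_0$) follows from Lemma 4(b), applied to $X$ and $J_0$ with $\mathcal G=\sigma(X)$ and $\mathcal S=\{0\}$.

### 3) Induction step

Assume the three statements for $t-1$.

**Step 1: a block orthogonal to all answers.** Define

$$
Y=F_{t-1}/v_{t-1}-s_tW_t=(v_{t-1}^{-1}+s_t)X-U_{t-1}/v_{t-1}-s_tR_t . \tag{14}
$$

By (6), (a$_{t-1}$) and Lemma 1, we have $\langle W_t,W_t\rangle\approx1/s_t$ and $\langle W_t,F_j\rangle\approx0$ for $j<t$.

We check that $Y$ is approximately orthogonal to each block in (11). For $\deg Q<t$,

$$
\langle Y,Q(A)B\rangle\approx c_0(Q)-s_t\mathcal B_t(Q_t,Q)=0 .
$$

Next consider $q_i(A)D_j$ with $j<t$ and $i\le t-j$. The only possible contributions contain $\nu(F_{t-1},D_j)$ or, for $i\ge1$, $\nu(F_{t-i},D_j)$. Both vanish, because $\nu(F_l,D_j)=0$ for $l\ge j$. The blocks generated by the $J_j$ are orthogonal to $Y$ directly by (a$_{t-1}$).

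Using (13) and Lemma 3, we obtain

$$
P_{\mathcal L_t}Y\approx0,\qquad\langle Y,X\rangle\approx1,\qquad\langle Y,Y\rangle\approx v_{t-1}^{-1}+s_t . \tag{15}
$$

**Step 2: the new observation is Gaussian.** Put $d=s_t-s_{t-1}>0$ and $\mathcal S=\mathcal K_{t-1}+\operatorname{span}X$. By (10),

$$
N:=s_tW_t-s_{t-1}W_{t-1}=E_{t-1}/e_{t-1}-Y .
$$

Relations (12), (15) and (b$_{t-1}$) give $P_{\mathcal K_{t-1}}N\approx0$ and $\langle N,X\rangle\approx0$. Since $\hat X_{t-1}$ lies in $\mathcal L_t$, we also have $\langle E_{t-1},Y\rangle\approx1$. Hence

$$
\langle N,N\rangle\approx-e_{t-1}^{-1}+v_{t-1}^{-1}+s_t=d .
$$

The space $\mathcal S$ is spanned by a subfamily of (13), so Lemma 3 gives $P_{\mathcal S}N\approx0$.

The pair $(\mathcal G_{t-1},\mathcal S)$ is symmetric and $N$ is equivariant. Lemma 4(a) gives $N\approx\sqrt d\,G_t$, which proves the Gaussian representation in (b$_t$). It also gives

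$$
R_t\approx\tilde R:=\big(s_{t-1}R_{t-1}+dX+\sqrt d\,G_t\big)/s_t .
$$

**Step 3: denoising.** For a block $R$, let $\Delta(R)$ be the diagonal $k\times k$ matrix of column averages of the posterior variances at SNR $s_t$. By Step 2, $R_t\approx X+G/\sqrt{s_t}$, where $G$ is Gaussian and independent of $X$.

The quantity $|\Delta(X+G/\sqrt{s_t})-e_t|$ has mean $O(n^{-1/2})$. Changing one of its $nk$ independent arguments changes it by $O(1/(nk))$. The bounded differences inequality and the Lipschitz property of the posterior variance give

$$
\Delta(R_t)\approx\Delta(\tilde R)\approx e_t . \tag{16}
$$

Now work under $\mathsf P_{t-1}^*$, with $G_t$ independent. By Bayes' rule, the law of $X$ given $(\mathcal F_{t-1},\tilde R)$ is exactly the product posterior at SNR $s_t$ with observation $\tilde R$. Put

$$
\tilde E=X-\eta_{s_t}(\tilde R),\qquad \mathcal V=\mathcal K_{t-1}+\operatorname{span}\big(\tilde R,\eta_{s_t}(\tilde R)\big).
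$$

Lemma 2 gives $P_{\mathcal V}\tilde E\approx0$ and $\langle\tilde E,\tilde E\rangle\approx\Delta(\tilde R)$.

These relations transfer to the true law. Indeed, suppose that an event involving $G_t$ has $\mathsf P_{t-1}^*$-probability at most $e^{-cnk}$. By Markov's inequality, its probability over $G_t$ alone exceeds $e^{-cnk/2}$ only on a rare set of $(\mathcal F_{t-1},X)$. That set is rare under the true law by (c$_{t-1}$), and $G_t$ is independent of $(\mathcal F_{t-1},X)$ under both laws.

Since $E_t\approx\tilde E$, we conclude that

$$
P_{\mathcal K_{t-1}}E_t\approx0,\qquad\langle E_t,R_t\rangle\approx\langle E_t,\hat X_t\rangle\approx0,\qquad\langle E_t,E_t\rangle\approx e_t . \tag{17}
$$

As $X=\hat X_t+E_t$, this completes (b$_t$).

**Step 4: the denoising error is orthogonal to all answers.** Put

$$
\Phi=E_t/e_t-Y=F_t/v_t-F_{t-1}/v_{t-1}.
$$

By (15) and (17), we have $P_{\mathcal K_{t-1}}\Phi\approx0$ and $\langle\Phi,R_t\rangle\approx\langle\Phi,X\rangle\approx0$. Then (14) gives $\langle\Phi,Y\rangle\approx0$, and therefore

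$$
\langle\Phi,\Phi\rangle\approx e_t^{-1}-v_{t-1}^{-1}-s_t=v_t^{-1}-v_{t-1}^{-1}.
$$

Let $\mathcal S'=\mathcal S+\operatorname{span}R_t=\mathcal S+\operatorname{span}N$. This space is spanned by a regular family because $P_{\mathcal S}N\approx0$ and $d>0$. Lemma 3 gives $P_{\mathcal S'}\Phi\approx0$.

The pair $(\mathcal G_{t-1}\vee\sigma(R_t),\mathcal S')$ is symmetric, and $\Phi$ is measurable with respect to its $\sigma$-field. Every member of $\mathcal Z_{t-1}$ other than $\Xi$ is also measurable and lies in $\mathcal S'$. Lemma 4(b) gives

$$
\langle\Phi,\varphi(A)Z\rangle\approx0\quad(Z\in\mathcal Z_{t-1}),\qquad
\langle\Phi,\varphi(A)\Phi\rangle\approx(v_t^{-1}-v_{t-1}^{-1})\mu(\varphi).
$$

Since $F_t=v_t(F_{t-1}/v_{t-1}+\Phi)$, the formula in (a$_t$) now holds for $\mathcal Z_{t-1}$ together with $F_t$.

Each block in (11) is a sum of terms $\varphi(A)Z$ with $Z\in\mathcal Z_{t-1}$. Thus $P_{\mathcal L_t}\Phi\approx0$ by Lemma 3. Together with (15), this gives

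$$
P_{\mathcal L_t}E_t\approx0 . \tag{18}
$$

**Step 5: from orthogonality to the posterior.** Let $\mathsf P_{\mathrm{null}}$ be the law of $(A,B)$ when $X=0$. Given $X$, the true law of $(A,B)$ has density

$$
\exp\big[\sigma^{-2}\operatorname{tr}\big(B^{\mathsf T}X-\tfrac12X^{\mathsf T}AX\big)\big]
$$

with respect to $\mathsf P_{\mathrm{null}}$. The posterior of $X$ given $\mathcal F_t$ therefore has density $e^{g}/\int e^g\,d\Pi_t$ with respect to $\Pi_t$, where

$$
g(Z)=\frac{\operatorname{tr}B^{\mathsf T}Z}{\sigma^2}
+\log\mathsf E_{\mathrm{null}}\Big[e^{-\operatorname{tr}(Z^{\mathsf T}AZ)/(2\sigma^2)}\,\Big|\,\mathcal F_t\Big]
+\frac{s_t}2\|Z-R_t\|_F^2 .
$$

Under $\mathsf P_{\mathrm{null}}$, the pair $(\mathcal F_t,\mathcal L_t)$ is symmetric. Both $B$ and $R_t$ lie in $\mathcal L_t$. Hence $g(\Omega Z)=g(Z)$ for every orthogonal $\Omega$ fixing $\mathcal L_t$ pointwise. Since $\|A\|\le\bar\lambda$, we also have

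$$
|g(Z)-g(Z')|\le Cnk\,|Z-Z'|\,\big(|Z|+|Z'|+|B|+|R_t|\big). \tag{19}
$$

Draw $X'$ from $\Pi_t$, independently of $X$ given $\mathcal F_t$. By Lemma 2 and (16), the block $E'=X'-\hat X_t$ satisfies

$$
P_{\mathcal L_t}E'\approx0,\qquad\langle E',\hat X_t\rangle\approx0,\qquad\langle E',E'\rangle\approx e_t .
$$

The true error $E_t$ satisfies the same relations by (17) and (18). Thus $P_{\mathcal L_t}X\approx P_{\mathcal L_t}X'$ and $\langle X,X\rangle\approx\langle X',X'\rangle$.

It follows that the Gram matrices of $P_{\mathcal L_t}^\perp X$ and $P_{\mathcal L_t}^\perp X'$ are $\approx$. Choose an orthogonal $\Omega$ that fixes $\mathcal L_t$ pointwise and aligns their polar frames. Powers–Størmer gives $\Omega X'\approx X$. Invariance and (19) then give

$$
\big(g(X)-g(X')\big)/(nk)\approx0 .
$$

Let $\bar g$ be a median of $g$ under $\Pi_t$. Conditional independence gives

$$
\mathsf P\big(g(X)>\bar g+\varepsilon nk\big)\le2\,\mathsf P\big(g(X)-g(X')>\varepsilon nk\big),
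$$

so the event on the left is rare. Moreover, $\int e^gd\Pi_t\ge e^{\bar g}/2$. For any event $\mathcal E$ determined by $(\mathcal F_t,X)$, we obtain

$$
\mathsf P(\mathcal E)\le\mathsf P\big(g(X)>\bar g+\varepsilon nk\big)+2e^{\varepsilon nk}\,\mathsf P_t^*(\mathcal E).
$$

If $\mathsf P_t^*(\mathcal E)\le e^{-cnk}$, take $\varepsilon=c/2$. This proves (c$_t$), and hence (12) at time $t$.

**Step 6: the competitor's new directions.** If $v_t<v_{t-1}$, then $U_t$ and $\hat X_t$ lie in $\mathcal L_t^+$. If $v_t=v_{t-1}$, Step 4 gives $D_t\approx0$, so both are $\approx$ blocks in $\mathcal L_t^+$. In either case, each block $J$ of $J_t$ satisfies

$$
\langle J,X\rangle\approx\langle J,E_t\rangle\approx0
$$

by (12).

The space $\mathcal S''=\mathcal L_t^++\operatorname{span}X$ is spanned by a regular family, by Step 4 and (13). Lemma 3 gives $P_{\mathcal S''}J\approx0$. Apply Lemma 4(b) to $J_t$ and the symmetric pair $(\mathcal G_t,\mathcal S'')$. Apart from $\Xi$, every other member of $\mathcal Z_t$ is $\approx$ a bounded $\mathcal G_t$-measurable block in $\mathcal S''$. We obtain the remaining cases of (a$_t$), and the induction is complete.

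### 4) Proof of Theorem 1

Take $k=1$ and any competitor. Statement (b$_T$) gives convergence in probability. The bound $\|\hat x_T\|_2\le C(\sqrt n+\|x\|_2+\|\xi\|_2)$ gives uniform integrability, and hence convergence in mean. ∎

### 5) Proof of Theorem 2

Take $k=\lceil\sqrt S\rceil+1$. Then $k=o(n)$ and $S=o(nk)$. Let $\hat X^\theta$ be the competitor's output block with parameter $\theta$.

For a deterministic sequence $\theta_n$, the subspace $\mathcal V=\operatorname{span}(\hat X^{\theta_n}-\hat X_T)$ is $\mathcal F_T$-measurable and has dimension at most $k$. Projecting onto $\mathcal V^\perp$ gives

$$
|X-\hat X^{\theta_n}|^2\ge|E_T|^2-|P_{\mathcal V}E_T|^2\approx e_T
$$

by (b$_T$) and (12).

Fix $\varepsilon\in(0,e_T)$, and choose $\theta_n$ to maximize $\mathsf P(|X-\hat X^\theta|^2<e_T-\varepsilon)$. The last display shows that this maximum is at most $e^{-cnk}$ for some $c>0$ and all large $n$. Therefore

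$$
\mathsf P\Big(\min_{\theta\in\{0,1\}^S}|X-\hat X^\theta|^2<e_T-\varepsilon\Big)\le2^Se^{-cnk}\to0 .
$$

In particular, the trained parameter satisfies $\liminf\mathsf E|X-\hat X^\theta|^2\ge e_T-\varepsilon$. Each column has the law of the original estimation problem, so this expectation is the MSE of the network. Let $\varepsilon\downarrow0$. ∎

## Appendix D. Proofs of Theorems 3–5

### 1) Proof of Theorem 3

For Gaussian $\pi$, we have $\mathrm{mmse}(s)=1/(1+s)$ and $v(s)=1$. Equations (7) and (8) give $e_T^0=L_T$.

For any other $\pi$, the bound $v(s)\le1$ gives $s_T^0\ge L_T^{-1}-1$. Among unit-variance laws, $\mathrm{mmse}(s)\le1/(1+s)$ holds with equality at some $s>0$ only for the Gaussian [21]. Hence $e_T^0<L_T$. ∎

### 2) Proof of Theorem 4

The sequence $s_t$ is increasing and at most $\alpha_0^2/\sigma^2$. Let $s_\infty$ be its limit.

If $c_0(Q)=\int\lambda Q\,d\mu=1$, then

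$$
v\sum_{i\ge1}c_i(Q)^2+\sigma^2\int\lambda Q^2d\mu=\int\lambda(v\lambda+\sigma^2)Q^2d\mu-v . \tag{20}
$$

The infimum of (20) over such polynomials is $1/\Psi(v)$. The lower bound follows from the Cauchy–Schwarz inequality. It is approached by uniform polynomial approximation of a multiple of $1/(v\lambda+\sigma^2)$. In particular, $\Psi$ is nonincreasing, so $s\mapsto\Psi(v(s))$ is nondecreasing.

Since $v_{t-i}\ge v_{t-1}$, Lemma 1(b) gives $s_t\le\Psi(v(s_{t-1}))$. Thus $s_\infty\le\Psi(v(s_\infty))$, and by induction $s_t$ is at most every fixed point.

Conversely, fix a polynomial $Q$ with $c_0(Q)=1$ and let $t\to\infty$ in $1/s_t\le\mathcal B_t(Q,Q)$. The right side tends to (20) with $v=v(s_\infty)$. Taking the infimum over $Q$ gives $s_\infty\ge\Psi(v(s_\infty))$. ∎

### 3) Proof of Theorem 5

We omit the superscript $0$ and put $K(z)=\sum_{i\ge0}q_i(0)^2z^i$. In (8), every admissible $P$ has $\int P^2d\mu\ge\mu(\{0\})$, and $P=(1-\lambda/\bar\lambda)^T$ approaches this value. Hence $K(1)=1/\mu(\{0\})$.

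Suppose that $s_t$ had a finite limit $s$. Monotone convergence in (7) would give $s=(K(1)-1)/v(s)$. This is impossible if $\mu(\{0\})=0$. Otherwise it means $s\,\mathrm{mmse}(s)=1-\mu(\{0\})$, contrary to the hypothesis. Therefore $s_t\to\infty$, and

$$
h_t:=\frac1{s_tv_t}\to h:=\frac{1-p}p,\qquad \frac{e_t}{v_t}\to1-p .
$$

For $z>0$, put $f_t=z^t/v_t$. Equation (7) becomes

$$
f_t=h_t\sum_{i=1}^tq_i(0)^2z^if_{t-i}.
$$

If $z<\zeta$, then $h(K(z)-1)<1$. For large $t$ we have $f_t\le\max_{j<t}f_j$, so $f_t$ is bounded above.

If $z>\zeta$, there is a finite $l$ with $h\sum_{i=1}^lq_i(0)^2z^i>1$. For large $t$ we have $f_t\ge\min_{1\le i\le l}f_{t-i}$, so $f_t$ is bounded away from zero.

Thus $v_t^{1/t}\to\zeta$, and the same limit holds for $e_t^{1/t}$.

Finally, suppose that $\lambda_{\min}>0$. The second hypothesis holds because $s\,\mathrm{mmse}(s)\le s/(1+s)<1$. The polynomial of $T$ Chebyshev steps is bounded by $2R_*^T$ on $[\lambda_{\min},\lambda_{\max}]$ [3, Lemma 2], so $L_T\le4R_*^{2T}$. Consequently,

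$$
K(R_*^2)=(1-R_*^2)\sum_{T\ge0}L_T^{-1}R_*^{2T}=\infty .
$$

By monotone convergence, $K(z)>1/(1-p)$ for some $z<R_*^2$. Hence $\zeta<R_*^2$. ∎
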